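\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section} \allowdisplaybreaks[4]
\newcommand{\EE}{\mathcal{E}}
\begin{document}
\title{Zero-sum continuous-time Markov pure jump game with finitely many coin tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} This paper asks how much randomness is needed to play a zero-sum continuous-time Markov pure jump game in Borel spaces over a fixed duration, when the players observe the states but not each other's actions. A player secretly draws, once, one of $N$ deterministic policies. Under the usual drift and compactness-continuity conditions, we show that the least loss relative to the value tends to zero as $N\to\infty$. If this player has finitely many actions, the least loss is $O(1/\log N)$, and it is $O(1/N)$ if in addition the transition rate is bounded. Both orders are attained by examples.
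\bigskip

\section{Introduction}
In this paper, we study the number of coin tosses needed to play nearly optimally in a zero-sum continuous-time Markov pure jump game over a fixed duration.

In discrete time, such questions have been studied since the 1990s. Alth\"ofer \cite{Althofer} and Lipton and Young \cite{LiptonYoung} showed by random sampling that, in a matrix game with entries in $[0,1]$ and $c$ columns, a lottery over $N$ suitable rows loses at most $O(\sqrt{(\log c)/N})$. Repeated zero-sum games in which one player has limited entropy were analyzed in \cite{NeymanOkada,GossnerVieille,HubacekNaorUllman}. There the actions are observed, and if the stage game calls for randomization, then the entropy needed grows linearly with the number of stages.

In continuous time, Markov games go back to Zachrisson \cite{Zachrisson}; see \cite{GuoHL} for discounted games with unbounded rates. Our starting point is the theorem of Guo and Zhang \cite{GuoZhang}: under drift and continuity conditions, the game over a fixed duration in Borel spaces has a value, and both players have optimal Markov policies. Those policies prescribe a mixed action at every instant, and the rates are averaged accordingly. Read literally, this takes a continuum of independent draws; see \cite{Levy} on the interpretation of mixed strategies in such games. The usual remedy is to draw afresh at the points of a time grid. For controlled diffusions with regular coefficients, Jia, Ouyang and Zhang \cite{JiaOuyangZhang} proved that this is accurate to first order in the mesh, so that it uses of the order of $1/\varepsilon$ draws for accuracy $\varepsilon$. Two extreme situations are also known. In finite turn-based reachability games no randomization is needed \cite{RabeSchewe}, and in continuous-time matching pennies with observed actions it is of no help \cite{RainerSolan}. We are not aware of earlier work on how much randomness the optimal play of a jump game with simultaneous moves requires.

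The present paper considers the model of \cite{GuoZhang}, under the conditions imposed there. The maximizer draws one of $N$ deterministic policies, and the minimizer knows the lottery but not its outcome. We show that the least loss of the maximizer tends to zero as $N\to\infty$. When the maximizer has finitely many actions, our main contributions are the following.
\begin{itemize}
\item[(i)] If the transition rate is bounded, the least loss is $O(1/N)$, so that $\log_2(1/\varepsilon)+O(1)$ fair coin tosses suffice for $\varepsilon$-optimality. In a game with two states, we compute the least loss exactly for every even $N$, and it has order $1/N$.
\item[(ii)] For unbounded transition rates, the least loss is $O(1/\log N)$, so that $O(1/\varepsilon)$ tosses suffice. This order is also attained by an example.
\item[(iii)] The bound in (ii) is achieved by an explicit lottery over deterministic \emph{Markov} policies, built from the multiplication table of a finite field. If the transition rate is bounded, the same lottery loses at most $N^{-1}e^{O(\sqrt{\log N})}$.
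\end{itemize}
The constants do not depend on the size of the state space or of the action space of the minimizer. Compared with sampling on a grid, (i) uses exponentially fewer draws, and compared with \cite{Althofer,LiptonYoung}, it has $1/N$ in place of $1/\sqrt N$. The difficulty is that the minimizer learns about the outcome of the lottery all the time: a jump may disclose the current action, and the absence of jumps is informative, too. On the other hand, the minimizer cannot choose the exact jump moments, and we exploit this by letting the policies vary in time. Our tools are a maximal inequality for random permutations \cite{Garsia,Serfling} and the averaging method for digital nets \cite{Niederreiter,DickPillichshammer}. The lower bound in (ii) adapts the entropy argument of \cite{NeymanOkada}.

Section \ref{Sec2} describes the model and the lotteries. Section \ref{Sec3} contains the conditions and some auxiliary facts. The main statements are formulated and proved in Section \ref{Sec4}, and Section \ref{Sec5} concludes.

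\section{Model description}\label{Sec2}

Below, measurability is in the Borel sense, $I\{\cdot\}$ is the indicator function, and $\mathbb{P}(X)$ is the space of probability measures on a Borel space $X$.

The state space $S$ and the action spaces $A$ (for the maximizer) and $B$ (for the minimizer) are nonempty Borel spaces. The admissible action sets $A(t,x)\subseteq A$ and $B(t,x)\subseteq B$ are measurable multifunctions with nonempty compact values, contained in some compact sets $A(x)$ and $B(x)$, respectively. Put $\mathbb{K}:=\{(t,x,a,b):a\in A(t,x),~b\in B(t,x)\}$. The jumps are governed by a measurable kernel $\tilde q(dy|t,x,a,b)\ge0$ on $S$ given $\mathbb{K}$, with $\tilde q(\{x\}|t,x,a,b)=0$. We write
\begin{align*}
q(t,x,a,b)&:=\tilde q(S|t,x,a,b),\qquad q_x:=\sup_{t,a,b}q(t,x,a,b),\\
q(dy|t,x,a,b)&:=\tilde q(dy|t,x,a,b)-q(t,x,a,b)\delta_x(dy).
\end{align*}
The duration $T\in(0,\infty)$ is fixed. The reward rate $r(t,x,a,b)$ and the terminal reward $g(T,x)$ are real-valued and measurable. A probability measure written in place of an action means integration with respect to it.

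The jump moments are $0=t_0<t_1<\dots$, the successive states are $x_0,x_1,\dots$, and $\xi_t:=x_k$ for $t_k\le t<t_{k+1}$. The history up to the $k$th jump is $h_k:=(x_0,t_1,x_1,\dots,t_k,x_k)$. As in \cite{GuoZhang}, it contains no actions.

\begin{definition}
A policy $\pi$ for the maximizer is a sequence of stochastic kernels $\pi_k(da|h_k,t)$, $t>t_k$, concentrated on $A(t,x_k)$. It is Markov if $\pi_k(da|h_k,t)=\pi(da|x_k,t)$ for a single kernel $\pi$. It is deterministic if each $\pi_k(\cdot|h_k,t)$ is concentrated at one point $f_k(h_k,t)$, and then it is denoted by $f$. Policies $\psi$ for the minimizer are defined likewise.
\end{definition}

We put $\pi_t:=\pi_k(\cdot|h_k,t)$ for $t_k<t\le t_{k+1}$, and use $f_t$ and $\psi_t$ similarly. Only $t\le T$ matters, and we specify policies only there. Inside Lebesgue integrals we do not distinguish $\xi_t$ from $\xi_{t-}$. A pair of policies and an initial state $x_0=x$ determine the law $P_x^{\pi,\psi}$ of the process, see \cite{GuoZhang}. For measurable $\phi\ge0$,
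\begin{align}\label{Law}
&E_x^{\pi,\psi}\left[\phi(h_k)I\{t_k<t\le t_{k+1}\}\right]\nonumber\\
&\quad=\int_{\{0<t_1<\dots<t_k<t\}}\phi(h_k)\,e^{-\int_0^tq(s,\xi_s,\pi_s,\psi_s)ds}\prod_{l=1}^k\tilde q(dx_l|t_l,x_{l-1},\pi_{t_l},\psi_{t_l})\,dt_l.
\end{align}
On the right hand side, $\xi_s,\pi_s,\psi_s$ are read along the path with history $h_k$ and no further jump. The payoff to the maximizer is
\[
W(x,\pi,\psi):=E_x^{\pi,\psi}\left[\int_0^Tr(t,\xi_t,\pi_t,\psi_t)dt+g(T,\xi_T)\right].
\]
Under the conditions of the next section, the value
$V(x):=\sup_\pi\inf_\psi W(x,\pi,\psi)=\inf_\psi\sup_\pi W(x,\pi,\psi)$ exists.

\begin{definition}
A lottery of size $N$ consists of deterministic policies $f^1,\dots,f^N$ for the maximizer and a probability vector $(p_1,\dots,p_N)$. It is uniform if $p_i\equiv1/N$, and Markov if all the $f^i$ are Markov. Its loss at $x\in S$ is
\[
V(x)-\inf_\psi\sum_{i=1}^Np_iW(x,f^i,\psi),
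\]
the infimum being over all policies of the minimizer. The infimum of the loss over all lotteries (respectively, all Markov lotteries) of size $N$ is denoted by $\EE_N(x)$ (respectively, $\EE^M_N(x)$).
\end{definition}

Clearly $0\le\EE_N(x)\le\EE_N^M(x)$, and both are nonincreasing in $N$. A player who tosses at most $n$ fair coins during the game may as well toss them all at time $0$, and so uses a uniform lottery of size $2^n$.

The objective of this paper is to find how fast $\EE_N(x)$ and $\EE_N^M(x)$ decrease. By symmetry, all the results have counterparts for the minimizer.

\section{Conditions and relevant facts}\label{Sec3}

In this section, we state the conditions, which are those of \cite{GuoZhang}, and collect the facts needed later.

\begin{condition}\label{Con1}
There are measurable functions $w_0,w_1:S\to[1,\infty)$ and positive constants $c_0,c_1,M_0,M_1$ such that, for each $(t,x,a,b)\in\mathbb{K}$,
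\begin{itemize}
\item[(a)] $\int_Sw_j(y)q(dy|t,x,a,b)\le c_jw_j(x)$ for $j=0,1$;
\item[(b)] $q_x$, $|r(t,x,a,b)|$ and $|g(T,x)|$ do not exceed $M_0w_0(x)$;
\item[(c)] $w_0(x)q_x\le M_1w_1(x)$.
\end{itemize}
\end{condition}

A function is called $w_0$-bounded if its ratio to $w_0$ is bounded.

\begin{condition}\label{Con2}
For each $t\in[0,T]$, $x\in S$ and each $w_0$-bounded measurable function $v$ on $S$, the functions $r(t,x,a,b)$ and $\int_Sv(y)\tilde q(dy|t,x,a,b)$ are continuous in $(a,b)\in A(t,x)\times B(t,x)$.
\end{condition}

From now on, $C$ denotes a constant that depends only on $T,c_0,c_1,M_0,M_1$ and may change from line to line. For a $w_0$-bounded measurable function $u$ on $[0,T]\times S$, put
\[
H[u](t,x):=\sup_{\lambda\in\mathbb{P}(A(t,x))}\inf_{\mu\in\mathbb{P}(B(t,x))}\left\{r(t,x,\lambda,\mu)+\int_Su(t,y)q(dy|t,x,\lambda,\mu)\right\},
\]
and consider the Shapley equation
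\begin{equation}\label{Shapley}
u(t,x)=g(T,x)+\int_t^TH[u](s,x)ds,\quad\forall~t\in[0,T],~x\in S.
\end{equation}

\begin{lemma}\label{LemKnown}
Suppose that Conditions \ref{Con1} and \ref{Con2} are satisfied.
\begin{itemize}
\item[(a)] Under each pair of policies, $t_k\to\infty$ almost surely, and $|W(x,\pi,\psi)|\le Cw_0(x)$.
\item[(b)] Equation (\ref{Shapley}) has a measurable solution $u$ with $|u|\le Cw_0$. The value $V$ exists, and every $w_0$-bounded measurable solution coincides with $V$ at $t=0$.
\item[(c)] Put
\[
D(t,x,a,b):=r(t,x,a,b)+\int_Su(t,y)q(dy|t,x,a,b)-H[u](t,x).
\]
Then $|D(t,x,a,b)|\le C(1+q_x)w_0(x)$, and for each pair of policies,
\[
W(x,\pi,\psi)-V(x)=E_x^{\pi,\psi}\left[\int_0^TD(t,\xi_t,\pi_t,\psi_t)dt\right].
\]
\item[(d)] There is a Markov policy $\pi^*$ such that $D(t,x,\pi^*(\cdot|x,t),b)\ge0$ for all $t\le T$, $x\in S$ and $b\in B(t,x)$.
\end{itemize}
\end{lemma}
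\par\noindent\textit{Proof.} See Lemma 3.1, Proposition 4.1 and Theorem 4.1 of \cite{GuoZhang} and their proofs. Note that if $|u|\le Kw_0$, then $|\int_Su(t,y)q(dy|t,x,a,b)|\le K(c_0+2q_x)w_0(x)$. This gives the bound on $D$. It also shows that a $w_0$-bounded solution of (\ref{Shapley}) has a time derivative bounded by a multiple of $w_0+w_1$, as required in \cite{GuoZhang}. The identity in (c) is the Dynkin formula of Lemma 3.1(d) therein, and $\pi^*$ is a measurable selector attaining the supremum in $H[u]$. $\hfill\Box$
\bigskip

For a Borel set $\Gamma\subseteq S$, let $\tau:=\inf\{t\ge0:\xi_t\notin\Gamma\}$ and
\[
\rho_\Gamma(x):=\sup_{\pi,\psi}E_x^{\pi,\psi}\left[w_0(\xi_\tau)I\{\tau<T\}\right].
\]
In particular, $\rho_S=0$.

\begin{lemma}\label{LemStop}
Suppose that Conditions \ref{Con1} and \ref{Con2} are satisfied. For each Borel set $\Gamma$, each pair of policies and each $x\in S$, the following assertions hold.
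\begin{itemize}
\item[(a)] $E_x^{\pi,\psi}[w_j(\xi_{t\wedge\tau})]\le e^{c_jt}w_j(x)$ for $t\le T$ and $j=0,1$.
\item[(b)] $V(x)-W(x,\pi,\psi)\le C\rho_\Gamma(x)-E_x^{\pi,\psi}\left[\int_0^{T\wedge\tau}D(t,\xi_t,\pi_t,\psi_t)dt\right]$.
\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} (a) Condition \ref{Con1}(a) reads
\begin{equation}\label{Drift}
\int_Sw_j(y)\tilde q(dy|t,x,a,b)\le(c_j+q(t,x,a,b))w_j(x).
\end{equation}
Integrating over one sojourn, we see that $e^{-c_j(t\wedge t_k)}w_j(\xi_{t\wedge t_k})$, $k\ge0$, is a supermartingale. If $\tau$ is finite, it equals $t_k$ for the first $k$ with $x_k\notin\Gamma$. The claim follows by optional stopping and the Fatou lemma.

(b) Since $|D|\le C(w_0+w_1)$, part (a) with $\Gamma=S$ shows that the integral in Lemma \ref{LemKnown}(c) converges absolutely. Given $h_k$ with $t_k<T$, the rest of the process is a controlled process in the model shifted in time by $t_k$, which satisfies the same conditions. By Lemma \ref{LemKnown}(a)--(c) for that model, the conditional expectation of $\int_{t_k}^TD\,dt$ is at least $-Cw_0(x_k)$. Summing over the events $\{\tau=t_k<T\}$ gives $E_x^{\pi,\psi}[\int_{T\wedge\tau}^TD\,dt]\ge-C\rho_\Gamma(x)$. It remains to use Lemma \ref{LemKnown}(c). $\hfill\Box$
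\bigskip

The next two lemmas do not involve the game. For a finite set $J$ with $M\ge1$ elements, let $\Sigma(J)$ be the set of bijections $\sigma:J\to\{0,\frac1M,\dots,\frac{M-1}M\}$. For $c\in\mathbb{R}^J$, put
\[
\Phi(c,\sigma):=\sup_{0\le p\le1}\left|\sum_{i\in J}c_i\left(I\{\sigma(i)<p\}-p\right)\right|.
\]
This is a seminorm in $c$. With $\|\cdot\|_1$ and $\|\cdot\|_2$ denoting the unnormalized $\ell^1$ and $\ell^2$ norms, and $\mathbf{1}$ the vector of ones,
\begin{equation}\label{PhiFacts}
\Phi(c,\sigma)\le\|c\|_1,\qquad\Phi(\mathbf{1},\sigma)=\sup_p(\lceil Mp\rceil-Mp)\le1.
\end{equation}
The following is a form of Garsia's inequality \cite{Garsia}. We include a short proof, which uses the martingale of \cite{Serfling}.

\begin{lemma}\label{LemPerm}
For each $c\in\mathbb{R}^J$, the average of $\Phi(c,\sigma)$ over $\sigma\in\Sigma(J)$ is at most $5\|c\|_2$.
\end{lemma}
\par\noindent\textit{Proof.} The case $M=1$ is trivial. Let $M\ge2$, let $\sigma$ be uniformly distributed, and assume first that $\sum_ic_i=0$. Then $\Phi(c,\sigma)=\max_{0\le k\le M}|X_k|$, where $X_k:=\sum_ic_iI\{\sigma(i)<k/M\}$ is the sum of $k$ entries sampled without replacement. The sequence $X_k/(M-k)$, $0\le k<M$, is a martingale, and $E[X_k^2]=\frac{k(M-k)}{M(M-1)}\|c\|_2^2$. With $m:=\lfloor M/2\rfloor$, the Doob inequality gives
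\[
E\left[\max_{k\le m}X_k^2\right]\le\frac{4M^2E[X_m^2]}{(M-m)^2}=\frac{4Mm}{(M-1)(M-m)}\|c\|_2^2\le8\|c\|_2^2.
\]
Reversing the order of sampling gives the same bound for $k\ge M-m$. Hence $E[\Phi(c,\sigma)]\le4\|c\|_2$. For a general $c$ with arithmetic mean $\bar c$, apply this to $c-\bar c\mathbf{1}$, and use (\ref{PhiFacts}) together with $\|c-\bar c\mathbf{1}\|_2\le\|c\|_2$ and $|\bar c|\le\|c\|_2$. $\hfill\Box$
\bigskip

Now let $N=2^n$ with $n\ge1$, and let $\mathbb{F}$ be the field with $N$ elements. Fix a basis of $\mathbb{F}$ over $\mathbb{F}_2$. If $y\in\mathbb{F}$ has the coordinates $y^{(1)},\dots,y^{(n)}\in\{0,1\}$, put $\langle y\rangle:=\sum_jy^{(j)}2^{-j}\in[0,1)$. A box is a product of intervals $[\alpha,\alpha')\subseteq[0,1)$. For $\theta_1,\dots,\theta_l\in\mathbb{F}$, define the symmetric function
\[
\Delta(\theta_1,\dots,\theta_l):=\sup_Q\Big|\#\{i\in\mathbb{F}:(\langle\theta_1i\rangle,\dots,\langle\theta_li\rangle)\in Q\}-N\,{\rm vol}(Q)\Big|,
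\]
where $Q$ runs over the boxes in $[0,1)^l$. This is the discrepancy of a digital net, and bounding it on average is a classical method, see Chapter 4 of \cite{Niederreiter} and \cite{DickPillichshammer}. We give a proof because the dependence on the dimension $l$ is essential for us.

\begin{lemma}\label{LemDisc}
For each $l\ge1$ and $\delta\in(0,1]$, the average of $\Delta$ over $\mathbb{F}^l$ is at most $2(2/\delta)^le^{\delta n}$.
\end{lemma}
\par\noindent\textit{Proof.} Let $\theta_1,\dots,\theta_l$ be independent and uniformly distributed. For $Q\subseteq[0,1)^l$, let $Z(Q)$ be the number of $i$ with $(\langle\theta_1i\rangle,\dots,\langle\theta_li\rangle)\in Q$. Points of $[0,1)$ are given their binary expansions not ending in ones.

An elementary box of shape $\mathbf{n}=(n_1,\dots,n_l)$, where $|\mathbf{n}|:=\sum_jn_j\le n$, is obtained by prescribing the first $n_j\ge0$ digits of the $j$th coordinate for each $j$. Consider the $2^{|\mathbf{n}|}$ tuples $\chi=(\chi_1,\dots,\chi_l)$ of $\mathbb{F}_2$-linear forms on $\mathbb{F}$ in which $\chi_j(y)$ involves only $y^{(1)},\dots,y^{(n_j)}$. For an elementary box $Q'$ of shape $\mathbf{n}$,
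\[
Z(Q')=2^{-|\mathbf{n}|}\sum_\chi\pm\sum_{i\in\mathbb{F}}(-1)^{\sum_j\chi_j(\theta_ji)},
\]
with the plus sign at $\chi=0$. The inner sum is $N$ if the form $i\mapsto\sum_j\chi_j(\theta_ji)$ vanishes identically, and $0$ otherwise. Let $Y_{\mathbf{n}}$ be $N2^{-|\mathbf{n}|}$ times the number of $\chi\ne0$ for which it vanishes. Then $|Z(Q')-N\,{\rm vol}(Q')|\le Y_{\mathbf{n}}$ for all $Q'$ of this shape. If $\chi_j\ne0$, then $\theta\mapsto\chi_j(\theta\,\cdot)$ is a linear injection, hence a bijection, of $\mathbb{F}$ onto its dual. So each $\chi\ne0$ gives the zero form with probability $1/N$, and $E[Y_{\mathbf{n}}]\le1$.

Next let $Q=\prod_j[0,p_j)$, and fix a binary expansion of each $p_j$, with $1=0.11\dots$. Given $z\in[0,1)^l$, compare the digits of $z_1$ with those of $p_1$, one at a time, up to the first disagreement, which decides whether $z_1<p_1$. Then do the same with $z_2$, and so on. Stop after $l$ disagreements or after $n$ comparisons in total, whichever comes first. The outcomes partition $[0,1)^l$ into elementary boxes $Q_U$, indexed by the set $U\subseteq\{1,\dots,n\}$, $|U|\le l$, of the steps with a disagreement. The shape $\mathbf{n}(U)$ of $Q_U$ does not depend on $p_1,\dots,p_l$. If $|U|=l$, then $Q_U$ is contained in $Q$ or disjoint from it. If $|U|<l$, then ${\rm vol}(Q_U)=1/N$. In both cases,
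\[
|Z(Q\cap Q_U)-N\,{\rm vol}(Q\cap Q_U)|\le1+Y_{\mathbf{n}(U)}.
\]
The indicator of a general box is a signed sum of $2^l$ indicators of boxes of the form $\prod_j[0,p_j)$. Hence $\Delta\le2^l\sum_U(1+Y_{\mathbf{n}(U)})$, and
\[
E[\Delta]\le2^{l+1}\sum_{j\le l}\binom nj\le2^{l+1}\delta^{-l}(1+\delta)^n\le2(2/\delta)^le^{\delta n}.
\]
$\hfill\Box$

\section{Main statements}\label{Sec4}

In this section, we prove the upper bounds, see Theorem \ref{ThmUpper}, and then the lower bounds, see Theorem \ref{ThmLower}.

Until Theorem \ref{ThmUpper}, we suppose that Conditions \ref{Con1} and \ref{Con2} are satisfied, and that $A=\{1,\dots,d\}$. We fix $R\ge1$ and a Borel set $\Gamma$ such that $q_x\le R$ on $\Gamma$, and put
\[
\kappa:=d(R+c_0)T.
\]
With $\pi^*$ as in Lemma \ref{LemKnown}(d), define
\[
G_a(t,x):=\pi^*(\{1,\dots,a\}|x,t),\qquad F(t,x,z):=\min\{a:z<G_a(t,x)\},\quad z\in[0,1).
\]
Then $F$ is measurable, $F(t,x,z)\in A(t,x)$, and $F(t,x,z)\le a$ if and only if $z<G_a(t,x)$. For a function $\phi$ on $A(t,x)$, extended by zero to $A$, summation by parts gives
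\begin{equation}\label{Abel}
\phi(a')-\phi(\pi^*(\cdot|x,t))=\sum_{a=1}^{d-1}(\phi(a)-\phi(a+1))\left(I\{a'\le a\}-G_a(t,x)\right).
\end{equation}

Let deterministic policies $f^1,\dots,f^N$ and a policy $\psi$ be given. A marked history $\eta$ of length $k$ consists of a history $h_k$ with $t_k<T$ and $x_0,\dots,x_k\in\Gamma$, and of actions $a_l\in A(t_l,x_{l-1})$, $1\le l\le k$. Reading all the policies along the path with history $h_k$ and no further jump, we put, for $t\in(t_k,T]$,
\begin{align*}
J(\eta)&:=\{i:f^i_{t_l}=a_l\mbox{ for }l=1,\dots,k\},\\
L_i(\eta,t)&:=\exp\left(-\int_0^tq(s,\xi_s,f^i_s,\psi_s)ds\right),\\
\beta(\eta,t)&:=\max_{a\in A}\Bigg|\sum_{i\in J(\eta)}L_i(\eta,t)\left(I\{f^i_t\le a\}-G_a(t,x_k)\right)\Bigg|.
\end{align*}
If the minimizer were told the action of the maximizer at each jump, his posterior on the outcome of the uniform lottery would be proportional to $L_i(\eta,t)$ on $J(\eta)$. Thus $\beta$ measures how far his forecast of the current action is from $\pi^*$.

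\begin{lemma}\label{LemRed}
Let $\gamma_k\ge0$ be symmetric measurable functions on $[0,T]^k$, $k\ge0$, such that $\int_{t_k}^T\beta(\eta,t)dt\le\gamma_k(t_1,\dots,t_k)$ for each $\psi$ and each marked history $\eta$ of length $k$. Then the loss at $x$ of the uniform lottery over $f^1,\dots,f^N$ is at most
\[
C\rho_\Gamma(x)+\frac{CdRw_0(x)}{N}\sum_{k=0}^\infty\frac{\kappa^k}{k!\,T^k}\int_{[0,T]^k}\gamma_k(t_1,\dots,t_k)dt_1\cdots dt_k.
\]
\end{lemma}
\par\noindent\textit{Proof.} Fix $\psi$. On the marked histories of length $k$ with $x_0=x$, consider the measure
\[
\nu_k(d\eta):=\prod_{l=1}^k\tilde q(dx_l|t_l,x_{l-1},a_l,\psi_{t_l})dt_l,
\]
with the counting measure in each $a_l$. It does not depend on $i$. By (\ref{Law}),
\begin{align*}
&\sum_{i=1}^NE_x^{f^i,\psi}\left[\int_0^{T\wedge\tau}D(t,\xi_t,f^i_t,\psi_t)dt\right]\\
&\quad=\sum_{k=0}^\infty\int\nu_k(d\eta)\int_{t_k}^T\sum_{i\in J(\eta)}L_i(\eta,t)D(t,x_k,f^i_t,\psi_t)dt.
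\end{align*}
Apply (\ref{Abel}) to $\phi=D(t,x_k,\cdot,\psi_t)$. By Lemma \ref{LemKnown}(c,d), the sum over $i\in J(\eta)$ is at least $-CdRw_0(x_k)\beta(\eta,t)$. So the whole expression is at least
\[
-CdR\sum_{k=0}^\infty\int w_0(x_k)\gamma_k(t_1,\dots,t_k)\nu_k(d\eta).
\]
For fixed $t_1<\dots<t_k$, integrate over $(a_k,x_k),\dots,(a_1,x_1)$ in this order. By (\ref{Drift}), each step replaces $w_0(x_l)$ by at most $d(R+c_0)w_0(x_{l-1})$. By symmetry, the integral of $\gamma_k$ over $\{t_1<\dots<t_k\}$ is $1/k!$ times its integral over $[0,T]^k$. The statement now follows from Lemma \ref{LemStop}(b), averaged over $i$. $\hfill\Box$
\bigskip

In the first construction, the policies that the jumps have not yet told apart share out the quantiles of $\pi^*$ among themselves, and keep permuting them. In spirit, this reuses the undisclosed part of a random seed, cf. \cite{ImpagliazzoZuckerman,GossnerVieille}.

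\begin{proposition}\label{PropHist}
For each $N\ge1$, there is a uniform lottery of size $N$ whose loss at each $x\in S$ is at most
\[
C\rho_\Gamma(x)+C(1+\kappa)^3e^\kappa\,\frac{w_0(x)}N.
\]
\end{proposition}
\par\noindent\textit{Proof.} Divide $(0,T]$ into $N$ periods $(s-T/N,s]$. For each nonempty $J\subseteq\{1,\dots,N\}$, fix a step function $t\mapsto\sigma^J_t\in\Sigma(J)$ which, within each period, spends the same time at each element of $\Sigma(J)$. By Lemma \ref{LemPerm}, for each period,
\begin{equation}\label{Period}
\int_{s-T/N}^s\Phi(c,\sigma^J_t)dt\le\frac{5T}N\|c\|_2,\quad\forall~c\in\mathbb{R}^J.
\end{equation}
We define $f^1,\dots,f^N$ by induction on the number of jumps. Given $h_k$, the lists $(f^i_{t_1},\dots,f^i_{t_k})$ are already defined. Call two indices equivalent if their lists coincide, and put
\[
f^i_k(h_k,t):=F(t,x_k,\sigma^J_t(i)),\quad\mbox{where $J$ is the equivalence class of $i$}.
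\]
These functions are measurable, so that they form deterministic policies.

Fix $\psi$ and a marked history $\eta$ of length $k$. We may assume that $J(\eta)\ne\emptyset$, for otherwise $\beta=0$. For $l\le k$, let $J_l$ be the set of $i$ with $f^i_{t_1}=a_1,\dots,f^i_{t_l}=a_l$. Then $J_0\supseteq\dots\supseteq J_k=J(\eta)$, and after the $l$th jump each $f^i$ with $i\in J_l$ uses $\sigma^{J_l}$. Write
\[
L(t):=(L_i(\eta,t))_{i\in J_k},\qquad\bar L(t):=\exp\left(-\int_0^tq(s,\xi_s,\pi^*_s,\psi_s)ds\right).
\]
The rest of the proof has two steps.

\underline{\textit{Step 1.}} We show that, whatever the size of $J_k$,
\begin{equation}\label{Flat}
\|L(t)-\bar L(t)\mathbf{1}\|_2\le5dRT(k+1),\quad\forall~t\in(t_k,T].
\end{equation}
In this step, put $t_{k+1}:=t$. For $0\le l\le k$, define $Z^l\in\mathbb{R}^{J_l}$ by
\[
Z^l_i:=\int_{t_l}^{t_{l+1}}\left\{q(s,x_l,f^i_s,\psi_s)-q(s,x_l,\pi^*_s,\psi_s)\right\}ds.
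\]
Apply (\ref{Abel}) to $\phi=q(s,x_l,\cdot,\psi_s)$, which takes values in $[0,R]$. Together with (\ref{Period}), this gives, for each $c\in\mathbb{R}^{J_l}$,
\[
\sum_{i\in J_l}c_iZ^l_i\le dR\int_0^T\Phi(c,\sigma^{J_l}_s)ds\le5dRT\|c\|_2.
\]
Hence $\|Z^l\|_2\le5dRT$. Since $e^{-z}$ is $1$-Lipschitz on $[0,\infty)$, we have $|L_i(\eta,t)-\bar L(t)|\le\sum_{l=0}^k|Z^l_i|$ for $i\in J_k$, and (\ref{Flat}) follows.

\underline{\textit{Step 2.}} We bound $\beta$. Let $t\in(t_k,T]$, and let $s$ be the right end of the period containing $t$. Each coordinate of $L$ is $R$-Lipschitz in time, so that $\|L(t)-L(s)\|_1\le RT$. By (\ref{PhiFacts}),
\[
\beta(\eta,t)\le\Phi(L(t),\sigma^{J_k}_t)\le\Phi(L(s)-\bar L(s)\mathbf{1},\sigma^{J_k}_t)+1+RT.
\]
The vector $L(s)-\bar L(s)\mathbf{1}$ is constant over the period. Thus (\ref{Period}) and (\ref{Flat}), summed over the periods, yield
\[
\int_{t_k}^T\beta(\eta,t)dt\le T\{25dRT(k+1)+1+RT\}\le T\{1+26\kappa(k+1)\}=:\gamma_k.
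\]
Finally, $dR\sum_k\kappa^k\gamma_k/k!\le\kappa\{1+26\kappa(1+\kappa)\}e^\kappa$, and Lemma \ref{LemRed} applies. $\hfill\Box$
\bigskip

The policies above remember the past jumps. Those in the second construction do not. Let $N=2^n$, and let $\theta:[0,T]\to\mathbb{F}$ take each value on an interval of length $T/N$. Consider the deterministic Markov policies
\begin{equation}\label{Table}
f^i(t,x):=F(t,x,\langle\theta(t)i\rangle),\quad i\in\mathbb{F}.
\end{equation}
They do not depend on $R$ or $\Gamma$.

\begin{proposition}\label{PropMarkov}
For each $n\ge1$, $\delta\in(0,1]$ and $x\in S$, the loss at $x$ of the uniform lottery over the policies (\ref{Table}) is at most
\[
C\rho_\Gamma(x)+C\exp\left(\delta n+\frac{5\kappa}\delta\right)\frac{w_0(x)}{2^n}.
\]
\end{proposition}
\par\noindent\textit{Proof.} Fix $\psi$, a marked history $\eta$ of length $k$, $t\in(t_k,T]$ and $a\in A$. Put $z_i(s):=\langle\theta(s)i\rangle$ and $p:=G_a(t,x_k)$. Expanding the exponential,
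\[
L_i(\eta,t)=\sum_{m=0}^\infty\frac{(-1)^m}{m!}\int_{[0,t]^m}\sum_{a'_1,\dots,a'_m}\prod_{j=1}^mq(s_j,\xi_{s_j},a'_j,\psi_{s_j})I\{f^i(s_j,\xi_{s_j})=a'_j\}ds_j,
\]
where the inner sum is over admissible actions. For fixed $s_j$ and $a'_j$, the requirements that $i\in J(\eta)$ and $f^i(s_j,\xi_{s_j})=a'_j$ for all $j$ say precisely that the point
\[
\mathbf{z}_i:=(z_i(t_1),\dots,z_i(t_k),z_i(s_1),\dots,z_i(s_m))
\]
lies in a certain box $Q$, which does not depend on $i$. Using the two boxes $Q\times[0,p)$ and $Q\times[0,1)$, we get
\[
\Bigg|\sum_{i\in\mathbb{F}}I\{\mathbf{z}_i\in Q\}(I\{z_i(t)<p\}-p)\Bigg|\le2\Delta(\theta(t_1),\dots,\theta(t_k),\theta(s_1),\dots,\theta(s_m),\theta(t)).
\]
The right hand side involves neither the states, nor the actions, nor $\psi$. Therefore Lemma \ref{LemRed} applies with
\[
\gamma_k(t_1,\dots,t_k):=2\sum_{m=0}^\infty\frac{(dR)^m}{m!}\int_{[0,T]^{m+1}}\Delta(\theta(t_1),\dots,\theta(t_k),\theta(s_1),\dots,\theta(s_{m+1}))ds.
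\]
If $s$ is uniformly distributed on $[0,T]$, then so is $\theta(s)$ on $\mathbb{F}$. Hence, by Lemma \ref{LemDisc},
\[
\int_{[0,T]^k}\gamma_k\le4e^{\delta n}\sum_{m=0}^\infty\frac{(dR)^m}{m!}\left(\frac{2T}\delta\right)^{k+m+1}\le4\left(\frac{2T}\delta\right)^{k+1}e^{\delta n+2\kappa/\delta}.
\]
Consequently,
\[
dR\sum_{k=0}^\infty\frac{\kappa^k}{k!\,T^k}\int_{[0,T]^k}\gamma_k\le\frac{8\kappa}\delta e^{\delta n+4\kappa/\delta}\le8e^{\delta n+5\kappa/\delta},
\]
as required. $\hfill\Box$
\bigskip

\begin{theorem}\label{ThmUpper}
Suppose that Conditions \ref{Con1} and \ref{Con2} are satisfied. Then the following assertions hold for each $x\in S$.
\begin{itemize}
\item[(a)] If $A$ has $d<\infty$ elements and $\sup_{y\in S}q_y\le R$ for some $R\in[1,\infty)$, then, with $\kappa=d(R+c_0)T$, for each $N\ge2$,
\[
\EE_N(x)\le C(1+\kappa)^3e^\kappa\,\frac{w_0(x)}N,\qquad\EE^M_N(x)\le Ce^{5\kappa+5\sqrt{\kappa\log_2N}}\,\frac{w_0(x)}N.
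\]
\item[(b)] If $A$ has $d<\infty$ elements, then for each $N\ge2$,
\[
\EE_N(x)\le\EE^M_N(x)\le C_d\,\frac{w_0(x)+w_1(x)}{\log_2N},
\]
where $C_d$ depends only on $d,T,c_0,c_1,M_0,M_1$.
\item[(c)] For a general Borel space $A$, $\lim_{N\to\infty}\EE^M_N(x)=0$.
\end{itemize}
The bounds in (a) and (b) are achieved by uniform lotteries of size at most $N$ that do not depend on $x$.
\end{theorem}
\par\noindent\textit{Proof.} Put $n:=\lfloor\log_2N\rfloor$, so that $2^n>N/2$ and $n\ge\frac12\log_2N$.

(a) Take $\Gamma=S$. The first bound is Proposition \ref{PropHist}. The second follows from Proposition \ref{PropMarkov} with $\delta=\min\{1,\sqrt{5\kappa/n}\}$, for which $\delta n+5\kappa/\delta\le5\kappa+2\sqrt{5\kappa n}$.

(b) Take $R:=\max\{1,n/(80dT)\}$ and $\Gamma:=\{y:M_1w_1(y)\le Rw_0(y)\}$. By Condition \ref{Con1}(c), $q_y\le R$ on $\Gamma$. Outside $\Gamma$, $w_0<M_1w_1/R$, so that by Lemma \ref{LemStop}(a),
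\[
\rho_\Gamma(x)\le\frac{M_1e^{c_1T}w_1(x)}R\le\frac{Cd\,w_1(x)}n.
\]
For $\delta=1/4$, we have $\delta n+5\kappa/\delta\le n/2+20dT(1+c_0)$. Since $\sqrt e<2$, the second summand in Proposition \ref{PropMarkov} decreases geometrically in $n$, and (b) follows.

(c) By the Castaing representation, see Section 18.3 of \cite{Aliprantis}, there are measurable mappings $\alpha_j(t,x)$, $j\ge1$, whose values form a dense subset of $A(t,x)$ for each $(t,x)$. Let the $d$th game be the one in which the maximizer has the actions $1,\dots,d$, and $j$ acts as $\alpha_j(t,x)$. It satisfies Conditions \ref{Con1} and \ref{Con2} with the same drift functions and constants. Let $H_d$, $u_d$ and $V_d$ be the corresponding objects, so that $|u_d|\le Cw_0$. By Lemma \ref{LemKnown}(b) for the time-shifted model, $u_d(t,\cdot)$ is the value of the $d$th game started at time $t$. Hence $u_d$ increases with $d$ to some $w_0$-bounded measurable function $u_\infty$.

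Fix $(t,x)$. The functions $\int_S(u_\infty-u_d)(t,y)\tilde q(dy|t,x,a,b)$ are continuous on the compact set $A(t,x)\times B(t,x)$ and decrease to zero. By the Dini theorem, they converge uniformly, and so $H_d[u_d](t,x)-H_d[u_\infty](t,x)\to0$. Moreover, $r(t,x,a,b)+\int_Su_\infty(t,y)q(dy|t,x,a,b)$ is uniformly continuous in $(a,b)$, and for each $\varepsilon>0$ the points $\alpha_1(t,x),\dots,\alpha_d(t,x)$ eventually form an $\varepsilon$-net of $A(t,x)$. Thus $H_d[u_\infty](t,x)\to H[u_\infty](t,x)$. As $|H_d[u_d](t,x)|\le C(1+q_x)w_0(x)$, dominated convergence shows that $u_\infty$ solves (\ref{Shapley}). By Lemma \ref{LemKnown}(b), $V_d(x)\to V(x)$.

A deterministic Markov policy of the $d$th game defines one of the original game with the same payoffs. So (b) gives $\limsup_N\EE^M_N(x)\le V(x)-V_d(x)$, and it remains to let $d\to\infty$. $\hfill\Box$
\bigskip

We turn to the lower bounds. Let $\Lambda_0,\Lambda_1,\dots$ be positive numbers such that $\sup_k\Lambda_k/(k+1)<\infty$. The \emph{disclosure game} with these rates has the states $(k,y)\in\{0,1,\dots\}\times\{-1,1\}$ and the action sets $A=B=\{-1,1\}$. From $(k,y)$, the process jumps at the rate $\Lambda_k$ to $(k+1,a)$, where $a$ is the current action of the maximizer. The reward rate is $\Lambda_kab$, and $g=0$. Conditions \ref{Con1} and \ref{Con2} hold with $w_0=k+1$ and $w_1=(k+1)^2$. Either player secures the payoff $0$ with the mixed action $(\frac12,\frac12)$, so that $V=0$. The number $\zeta$ of jumps in $[0,T]$ has the same law under all policies.

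\begin{proposition}\label{PropEntropy}
In the disclosure game with $x=(0,1)$, we have $\EE_N(x)\ge E[(\zeta-\log_2N)^+]$ for each $N\ge1$. If $N=2^n$, then $\EE_N(x)=\EE^M_N(x)=E[(\zeta-n)^+]$.
\end{proposition}
\par\noindent\textit{Proof.} Consider a lottery $(p_i,f^i)$ of size $N$ with the outcome $\iota$. The jump moments are independent of $\iota$, and $x_k=(k,y_k)$ with $y_{k+1}=f^\iota_k(h_k,t_{k+1})$. Given all the jump moments and $y_1,\dots,y_k$, the law of $\iota$ is $(p_i)$ conditioned on the set $J(h_k):=\{i:f^i_{t_l}=y_l,~1\le l\le k\}$. So the conditional mean of $f^\iota_k(h_k,t)$ is
\[
\bar f_k(h_k,t):=\frac{\sum_{i\in J(h_k)}p_if^i_k(h_k,t)}{\sum_{i\in J(h_k)}p_i},\quad\mbox{where }\frac00:=0.
\]
Let the minimizer play $-1$ if $\bar f_k(h_k,t)\ge0$, and $1$ otherwise. Since $\Lambda_k$ is the jump intensity, the expected payoff is
\[
-E\left[\sum_{k\ge0}\int_{t_k\wedge T}^{t_{k+1}\wedge T}\Lambda_k|\bar f_k(h_k,t)|dt\right]=-E\left[\sum_{k<\zeta}|\bar f_k(h_k,t_{k+1})|\right].
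\]
Now condition on all the jump moments. Then $(y_1,\dots,y_\zeta)$ is a function of $\iota$, and its entropy in bits is at most $\log_2N$. By concavity, a $\{-1,1\}$-valued random variable with mean $z$ has entropy at least $1-|z|$. The chain rule for entropy gives
\[
\log_2N\ge\zeta-E\Bigg[\sum_{k<\zeta}|\bar f_k(h_k,t_{k+1})|~\Bigg|~t_1,t_2,\dots\Bigg].
\]
The conditional expectation is nonnegative, hence at least $(\zeta-\log_2N)^+$. This proves the lower bound.

For $N=2^n$, let the maximizer draw $n$ independent fair signs, play the $(k+1)$st of them in the states $(k,\pm1)$ with $k<n$, and play $1$ in the other states. This is a Markov lottery. Against each $\psi$, the expected reward before $t_n$ is zero, and the expected reward after $t_n$ is at least $-E[(\zeta-n)^+]$. $\hfill\Box$
\bigskip

\begin{theorem}\label{ThmLower}
For each of the following assertions, there are a game satisfying Conditions \ref{Con1} and \ref{Con2}, in which $A$ has two elements, and a state $x$ for which the assertion holds.
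\begin{itemize}
\item[(a)] There are two states, the transition rate is bounded by $1$, and for each $T>0$ and each even $N$,
\begin{equation}\label{Exact}
\EE_N(x)=\EE^M_N(x)=\frac1N+\frac{N-1}N\exp\left(-\frac{NT}{2(N-1)}\right)-e^{-T/2}.
\end{equation}
In particular, $\lim_{N\to\infty}N\EE_N(x)=1-(1+T/2)e^{-T/2}>0$.
\item[(b)] The jump moments are those of a linear birth process, and for each $T>0$ and $N=2^n$,
\[
\EE_N(x)=\EE^M_N(x)=(e^T-1)N^{-\alpha},\quad\mbox{where }\alpha:=-\log_2(1-e^{-T}).
\]
\item[(c)] The state space is denumerable, $T=2$, and $\EE_N(x)\ge1/(12\log_2N)$ for each $N\ge2$.
\end{itemize}
\end{theorem}
\par\noindent\textit{Proof.} (a) Let $S=\{0,1\}$, $A=B=\{-1,1\}$, $r=0$, $g(T,y)=y$ and $x=0$. The state $1$ is absorbing, and the rate of the jump from $0$ to $1$ is $(1+ab)/2$. A policy enters the payoff only through its mean action before the jump, which is a function of time with values in $[-1,1]$. For two such functions, put $(a,b):=\frac1T\int_0^Ta(t)b(t)dt$. With $\vartheta:=T/2$, the payoff is $1-e^{-\vartheta-\vartheta(a,b)}$, and $V(0)=1-e^{-\vartheta}$. A lottery is given by $\{-1,1\}$-valued functions $a_1,\dots,a_N$ and weights $p_i$. After replacing $b$ by $-b$, its loss is
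\begin{equation}\label{SearchLoss}
e^{-\vartheta}\left(\sup_b\sum_ip_ie^{\vartheta(a_i,b)}-1\right).
\end{equation}

For the lower bound, we use the standard argument for the optimality of the regular simplex, cf. \cite{CohnKumar}. Let $z_0:=-1/(N-1)$, and let $\ell$ be the tangent line to $e^{\vartheta z}$ at $z_0$. It is increasing and lies below $e^{\vartheta z}$. Choosing $b=a_j$ with probability $p_j$, we see that the supremum in (\ref{SearchLoss}) is at least
\begin{align*}
\sum_{i,j}p_ip_je^{\vartheta(a_i,a_j)}&\ge\ell\Big(\sum_{i,j}p_ip_j(a_i,a_j)\Big)+(e^\vartheta-\ell(1))\sum_ip_i^2\\
&\ge\ell(0)+\frac{e^\vartheta-\ell(1)}N=\frac{e^\vartheta+(N-1)e^{\vartheta z_0}}N.
\end{align*}
Here we used that a Gram matrix is positive semidefinite, and that $N\ell(0)=\ell(1)+(N-1)\ell(z_0)$.

For the upper bound, let $p_i\equiv1/N$, and let $(a_1(t),\dots,a_N(t))$ spend the same time at each sign vector with zero sum. This is a Markov lottery, and $(a_i,a_j)=z_0$ for $i\ne j$. The largest eigenvalue of the Gram matrix is $N/(N-1)$. Hence, for each $b$, the numbers $z_i:=(a_i,b)$, $1\le i\le N$, satisfy
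\[
z_i\le1,\qquad\sum_{i=1}^Nz_i=0=1+(N-1)z_0,\qquad\sum_{i=1}^Nz_i^2\le\frac N{N-1}=1+(N-1)z_0^2.
\]
As in \cite{Bennett}, choose $c>0$ so that $\varphi(z):=\ell(z)+c(z-z_0)^2$ equals $e^\vartheta$ at $z=1$. Since $(e^y-1-y)/y^2$ is increasing, $e^{\vartheta z}\le\varphi(z)$ for $z\le1$. Thus
\[
\sum_{i=1}^Ne^{\vartheta z_i}\le\sum_{i=1}^N\varphi(z_i)\le\varphi(1)+(N-1)\varphi(z_0)=e^\vartheta+(N-1)e^{\vartheta z_0}.
\]
The two bounds agree and give (\ref{Exact}). The limit follows by the Taylor formula for even $N$, and by monotonicity for odd $N$.

(b) Take the disclosure game with $\Lambda_k=k+1$. Then $P(\zeta\ge j)=(1-e^{-T})^j$, so that $E[(\zeta-n)^+]=(e^T-1)(1-e^{-T})^n$. Now apply Proposition \ref{PropEntropy}.

(c) For each $m\ge1$, take a copy of the disclosure game with $\Lambda_k\equiv m$. Add a state $x$ with zero rewards, in which the maximizer has one admissible action and the minimizer has the compact action set $\{0\}\cup\{1/m:m\ge1\}$. Under $b=1/m$, the process jumps from $x$ to the state $(0,1)$ of the $m$th copy at the rate $m^{-2}$. Under $b=0$, it does not jump. Put $w_0(x)=w_1(x)=1$, and $w_0=m$, $w_1=m^2$ on the $m$th copy. Then Condition \ref{Con1} holds with all the constants equal to $1$. Condition \ref{Con2} holds because, for a $w_0$-bounded $v$, the integral of $v$ with respect to $\tilde q$ at $x$ under $b=1/m$ is $O(1/m)$. Again $V=0$.

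Given a lottery of size $N$, put $m:=\lceil2\log_2N\rceil\le3\log_2N$. Let the minimizer play $1/m$ in $x$, and afterwards respond as in the proof of Proposition \ref{PropEntropy}; that response is measurable in the whole history. The moment $t_1$ is independent of the outcome of the lottery, and $P(t_1\le1)=1-e^{-1/m^2}\ge1/(2m^2)$. By that proof, the conditional expected payoff given $t_1$ is never positive. If $t_1\le1$, it is at most $-(m-\log_2N)\le-m/2$, because the expected number of further jumps is at least $m$. Hence the loss is at least $1/(4m)\ge1/(12\log_2N)$. $\hfill\Box$
\bigskip

We end this section with two comments on Theorem \ref{ThmUpper}. First, the constant in part (a) has to grow exponentially with $R$. Indeed, take the disclosure game with $T=1$, $\Lambda_k\equiv R=n+1$, $w_0\equiv R$ and $w_1\equiv R^2$. For $N=2^n$, Proposition \ref{PropEntropy} gives $\EE_N(x)\ge1$, that is, $N\EE_N(x)/w_0(x)\ge2^{R-1}/R$.

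Second, the convergence in part (c) can be arbitrarily slow. Let $\omega$ be a continuous increasing concave function on $[0,1]$ with $\omega(0)=0$. Consider a game with one state, $g=0$, $A=[0,1]$ and $r(t,x,a,b)=b(a)$. Here $B$ is the set, compact in the uniform norm, of the functions $b$ on $[0,1]$ with zero integral and $|b(a)-b(a')|\le\omega(|a-a'|)$. The Lebesgue measure and $b=0$ show that $V=0$. Against a lottery of size $N$, let the minimizer choose at time $t$ the function $a\mapsto\omega(\min_i|a-f^i_t|)$ minus its integral. The minimum is at least $1/(4N)$ on a set of measure at least $1/2$, so that $\EE_N(x)\ge\frac T2\,\omega(\frac1{4N})$.

\section{Conclusion}\label{Sec5}
In this paper, we replaced the continual randomization in a zero-sum continuous-time Markov pure jump game by one secret draw among finitely many deterministic policies. Under the conditions of \cite{GuoZhang}, a player with finitely many actions can be $\varepsilon$-optimal at a given initial state with $O(1/\varepsilon)$ fair coin tosses, and with $\log_2(1/\varepsilon)+O(1)$ tosses if the transition rate is bounded. In general, the first bound cannot be improved by more than a constant factor, nor the second by more than an additive constant. For bounded rates and Markov lotteries, our bound is $\log_2(1/\varepsilon)+O(\sqrt{\log(1/\varepsilon)})$ tosses. Its leading term is sharp, but we do not know whether the second term can be replaced by a constant.

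\end{document}
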